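# Multivariate Local Polynomial Kernel Estimators: A Short Proof of the Leading Bias and Asymptotic Distribution

Claude

*Autonomous unpublished manuscript*

Gu, Li and Yang (2015) state a central limit theorem for the multivariate local polynomial estimator of order $p$ with i.i.d. data, with an explicit leading bias for every component. We give a short, self-contained proof. The bias is subtracted inside the normal equations, where its two terms are accounted for by orthogonality, so that no random matrix or matrix inverse has to be expanded. The printed statement is false without some repairs. We add local regularity of the design density and the conditional variance, and a growth condition for kernels of unbounded support. This suffices for bandwidths up to the optimal order. The whole printed bandwidth range is obtained under Lipschitz conditions and one more kernel moment, and counterexamples show that these cannot be omitted.

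**Keywords** Asymptotic normality; Leading bias; Local polynomial method; Orthogonal projection.

**JEL Classification** C14.

## 1. INTRODUCTION

A local polynomial fit of order $p$ estimates a regression function together with its derivatives. At an interior point, the bias of the suitably scaled coefficients is of order $h^{p+1}$ for some components and $h^{p+2}$ for the others. Bandwidth selection for all components therefore requires two terms of the bias. Ruppert and Wand (1994) and Fan et al. (1996) obtained such expansions for one regressor. Masry (1996a,b) treated several regressors, with the first term only. Kong et al. (2010) computed both terms for the leading part of a multivariate Bahadur representation. Theorem 1 of Gu, Li and Yang (2015), hereafter GLY, combines both terms with joint asymptotic normality and unequal bandwidths. Sawada et al. (2026) extend that analysis to nonproduct kernels.

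The proofs of this formula that we know center the estimator at the Taylor coefficients and then expand moment matrices. GLY expand three random matrices, in a lemma whose proof is omitted. They invert one of the expansions, multiply it by the other two, and refer to Masry for normality.

In this article we center the estimator at the Taylor coefficients *plus the bias*. The residual, multiplied by the design density, is then the sum of two polynomials orthogonal to all the regressors and a Taylor remainder. This scalar identity, Eq. (3.6), replaces all the matrix expansions. The design matrix only has to converge, at no particular rate. One characteristic function computation gives both that convergence and the normal limit.

Several ingredients are borrowed. Reading the bias from a population first-order condition is standard in M-estimation; for local fits, see Hjort and Jones (1996) and Guerre and Sabbah (2012). The odd–even cancellation is familiar from Ruppert and Wand (1994) and Fan and Gijbels (1996). Lemma 1 adapts the textbook proofs of the weak law and the central limit theorem (Feller, 1971, Chapter XV). Our contribution is the reduction of the theorem to Eq. (3.6), together with the correction of its hypotheses.

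A correction is unavoidable, because GLY's theorem is false as printed. Its bandwidth condition requires a bias remainder of order $h^{p+3}$, whereas its smoothness and moment conditions give at best $o(h^{p+2})$. It also leaves the regularity of the density and the variance unstated. With these points repaired, we prove it for every dimension and order, arbitrary ratios between bandwidths, errors with only two moments, and kernels of bounded or unbounded support.

Section 2 illustrates the idea, and Section 3 contains the complete proof. Section 4 treats special cases. The counterexamples are in the Appendix.

## 2. THE IDEA IN THE UNIVARIATE LOCAL LINEAR CASE

This section is motivation only. Let $m$ be the regression function, $f$ the design density, and $K$ a symmetric kernel with moments $\mu_j$. With $\beta_j=h^jm^{(j)}(x)/j!$ and $\gamma=hf'(x)/f(x)$,

$$
m(x+hu)=\beta_0+\beta_1u+\beta_2u^2+\beta_3u^3+o(h^3),\qquad \frac{f(x+hu)}{f(x)}=1+\gamma u+o(h).
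$$

In the population, least squares makes the product of the residual and the density orthogonal to $1$ and $u$ under the weight $K$. Try the line $(\beta_0+a_0)+(\beta_1+a_1)u$, with $a_0=O(h^2)$ and $a_1=O(h^3)$. The product is

$$
\big[\beta_2u^2-a_0\big]+\big[\beta_3u^3+\gamma u(\beta_2u^2-a_0)-a_1u\big]+o(h^3).
$$

The first bracket is even and the second is odd, so each has one orthogonality condition to meet. The two conditions give

$$
a_0=\mu_2\beta_2,\qquad a_1=\frac{\mu_4}{\mu_2}\beta_3+\frac{\mu_4-\mu_2^2}{\mu_2}\gamma\beta_2 .
$$

These are the biases found by Fan et al. (1996). The two brackets become $A_1$ and $A_2$ in the next section.

## 3. THE GENERAL MULTIVARIATE ESTIMATOR

The observations satisfy $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$ for $i=1,\dots,n$, with $X_i\in\mathbb R^d$. We fix a point $x$ and an integer $p\ge0$.

**Notation 1.**

(i). Let $H=\operatorname{diag}(h_1,\dots,h_d)$, $\eta=\max_l h_l$, $N=nh_1\cdots h_d$ and $U_i=H^{-1}(X_i-x)$. The kernel is $K(u)=\prod_l\kappa(u_l)$.

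(ii). For a multi-index $k$, let $\beta_k=h^kD^km(x)/k!$. Put $\beta=(\beta_k)_{|k|\le p}$, $r(u)=(u^k)_{|k|\le p}$ and $w=rK$. The corresponding vectors indexed by $|k|=j$ are $\beta_{[j]}$ and $r_j(u)$.

(iii). The estimator $\hat\beta$ is any measurable minimizer of $\sum_i\{Y_i-r(U_i)^\top b\}^2K(U_i)$, and $\widehat{D^km}(x)=k!\,\hat\beta_k/h^k$.

(iv). Integrals are over $u\in\mathbb R^d$ unless indicated otherwise. Let

$$
\mathcal M=\int rr^\top K,\qquad \mathcal G=\int rr^\top K^2,\qquad \mathcal B_j=\int rr_j^\top K .
$$

The matrices $\mathcal M^l$ and $\mathcal B_j^l$ have an extra factor $u_l$ under the integral.

(v). With $f$ the density of $X_i$ and $f_l=\partial f/\partial x_l$, the bias and variance of GLY, their Eqs. (3.33)–(3.34), are $\mathbf{Bias}=b_1+b_2$ and $\Sigma=\sigma^2(x)f(x)^{-1}\mathcal M^{-1}\mathcal G\mathcal M^{-1}$, where

$$
\begin{aligned}
b_1&=\mathcal M^{-1}\mathcal B_{p+1}\beta_{[p+1]},\\
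b_2&=\sum_{l=1}^d h_l\frac{f_l(x)}{f(x)}\mathcal M^{-1}\big(\mathcal B^l_{p+1}-\mathcal M^l\mathcal M^{-1}\mathcal B_{p+1}\big)\beta_{[p+1]}+\mathcal M^{-1}\mathcal B_{p+2}\beta_{[p+2]} .
\end{aligned}\tag{3.1}
$$

**Assumption 1.**

(a). *The $X_i$ are i.i.d. with density $f$, and $f(x)>0$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean $0$ and variance $1$.*

(b). *$m$ is $p+2$ times continuously differentiable near $x$.*

(c). *$\kappa$ is a bounded symmetric probability density with $\int v^{2p+2}\kappa(v)\,dv<\infty$.*

(d). *$\eta\to0$ and $N\to\infty$.*

(e). *$f$ is differentiable at $x$ and $\sigma$ is continuous at $x$. If $\kappa$ has unbounded support, then $f(z)$, $\sigma^2(z)f(z)$ and $m(z)f(z)/(1+|z|)^{p+2}$ are bounded on $\mathbb R^d$.*

Conditions (a)–(d) follow from GLY's assumptions at an interior point, and (e) is added. The next assumption is used only for large bandwidths.

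**Assumption 2.** *$\int|v|^{2p+3}\kappa(v)\,dv<\infty$. Each first derivative $g$ of $f$, and each derivative $g$ of $m$ of order $p+2$, exists near $x$ and satisfies $g(x+z)-g(x)=O(|z|)$ as $z\to0$.*

By (c), the matrices in (3.1) and $\mathcal G$ are finite. Also $\mathcal M$ is positive definite, because a nonzero polynomial vanishes only on a null set.

If $\kappa$ has unbounded support, let $W=\mathbb R^d$. Otherwise let $W$ be a ball about $x$ on which $f$, $\sigma$ and $m$ are bounded. In both cases the three functions in (e) are bounded on $W$, and for large $n$, $K(u)>0$ implies $x+Hu\in W$. Pointwise bounds below are asserted for such $n$ and $u$, with constants $C$ that depend on neither.

### 3.1. Two Identities

Put $\nu=Nf(x)$ and $F(u)=f(x+Hu)/f(x)$, so that $U_i$ has density $(\nu/n)F$. Define the residual

$$
e(u)=m(x+Hu)-r(u)^\top(\beta+\mathbf{Bias}).
$$

The normal equations $\sum_iw(U_i)\{Y_i-r(U_i)^\top\hat\beta\}=0$ then read

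$$
S_n(\hat\beta-\beta-\mathbf{Bias})=\nu^{-1/2}Z_n+D_n,\tag{3.2}
$$

where

$$
S_n=\frac1\nu\sum_i w(U_i)r(U_i)^\top,\qquad Z_n=\frac1{\sqrt\nu}\sum_i w(U_i)\sigma(X_i)\varepsilon_i,\qquad D_n=\frac1\nu\sum_i w(U_i)e(U_i).
$$

For a polynomial $g$ of degree at most $p+2$, let

$$
\pi g=\mathcal M^{-1}\int wg,\qquad Qg=g-r^\top\pi g,\qquad\text{so that}\qquad \int w\,Qg=0.\tag{3.3}
$$

Thus $\pi g$ and $Qg$ are the coefficients and the residual in the $K$-weighted regression of $g$ on $r$. Let $T_j=r_j^\top\beta_{[j]}$ be the Taylor term of degree $j$ of $m(x+Hu)$, and let $\ell(u)=\nabla f(x)^\top Hu/f(x)$. Set

$$
A_1=QT_{p+1},\qquad A_2=Q(T_{p+2}+\ell A_1).\tag{3.4}
$$

Since $\int wT_j=\mathcal B_j\beta_{[j]}$ and $\int w\,u_lA_1=(\mathcal B^l_{p+1}-\mathcal M^l\mathcal M^{-1}\mathcal B_{p+1})\beta_{[p+1]}$, Eq. (3.1) says exactly that

$$
b_1=\pi T_{p+1},\qquad b_2=\pi(T_{p+2}+\ell A_1).\tag{3.5}
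$$

Write $m(x+Hu)=r^\top\beta+T_{p+1}+T_{p+2}+R$. By (3.4) and (3.5), $e=(1-\ell)A_1+A_2+R$. Multiplying by $F$ gives

$$
\boxed{\,Fe=A_1+A_2+\rho,\qquad \rho=\{F(1-\ell)-1\}A_1+(F-1)A_2+FR.\,}\tag{3.6}
$$

By (3.3), $A_1$ and $A_2$ contribute nothing to the mean of $D_n$:

$$
\delta_n:=\mathbb ED_n=\int wFe=\int w\rho.\tag{3.7}
$$

It remains to take limits in (3.2).

### 3.2. The Limit Theorem

**Lemma 1.** *Under Assumption 1, $S_n\xrightarrow{p}\mathcal M$ and $Z_n\xrightarrow{d}\mathcal N(0,\sigma^2(x)\mathcal G)$.*

*Proof.* For any real measurable function $g_n$, independence gives

$$
\mathbb E\exp\Big\{\mathrm i\sum_j g_n(U_j,\varepsilon_j)\Big\}=\Big(1+\frac{c_n}{n}\Big)^n,\qquad c_n=\int\nu\,\big[\mathbb E\exp\{\mathrm ig_n(u,\varepsilon_1)\}-1\big]F(u)\,du .
$$

This tends to $\exp(c)$ if $c_n\to c$. Note that $F\to1$ and $\sigma(x+Hu)\to\sigma(x)$ pointwise, while $F\le C$ and $\sigma^2(x+Hu)F\le C$.

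First take $g_n=s\phi(u)/\nu$, where $s\in\mathbb R$ and $\phi$ is an entry of $wr^\top$. The integrand of $c_n$ tends to $\mathrm is\phi$ and is bounded by $C|s\phi|$. Hence $c_n\to\mathrm is\int\phi$. Each entry of $S_n$ therefore converges in distribution, and so in probability, to the corresponding entry of $\mathcal M$.

Next take $g_n=\nu^{-1/2}a^\top w(u)\sigma(x+Hu)\varepsilon$ for a fixed vector $a$. The characteristic function $\varphi$ of $\varepsilon_1$ satisfies $|\varphi(y)-1|\le y^2/2$ for all $y$, and $\varphi(y)-1=-y^2/2+o(y^2)$ as $y\to0$. So the integrand tends to $-\sigma^2(x)(a^\top w)^2/2$ and is bounded by $C(a^\top w)^2$. Hence $c_n\to-\sigma^2(x)a^\top\mathcal Ga/2$, and Lévy's continuity theorem applies. ∎

**Lemma 2.** *Under Assumption 1, $D_n=O_p(\eta\nu^{-1/2})+o_p(\eta^{p+2})$. If Assumption 2 also holds, the last term is $O_p(\eta^{p+3})$.*

*Proof.* Put $t=\eta(1+|u|)$, so that $|Hu|\le t$. Let $\omega\ge0$ be any bounded measurable function with $\omega(0+)=0$. Dominated convergence gives

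$$
\int|w|\,t^{p+2}\omega(t)\le C\eta^{p+2}\int(1+|u|)^{2p+2}\omega(t)K=o(\eta^{p+2}).\tag{3.8}
$$

If $\omega(s)\le Cs$ and $\kappa$ has $2p+3$ absolute moments, the same bound is $O(\eta^{p+3})$.

*The mean.* The three quantities

$$
\frac{|F(1-\ell)-1|}{|Hu|},\qquad |F-1|,\qquad \frac{|FR|}{|Hu|^{p+2}}
$$

depend on $n$ and $u$ only through $z=Hu$. By Taylor's theorem they tend to $0$ as $z\to0$, and they are $O(|z|)$ under Assumption 2. By (e) they are bounded for $x+z\in W$. Let $\omega(s)$ be the supremum of their sum over such $z$ with $0<|z|\le s$.

The polynomial $A_j$ has degree at most $p+j$ and coefficients $O(\eta^{p+j})$, so $|A_j|\le Ct^{p+j}$. Hence $|\rho|\le Ct^{p+2}\omega(t)$. By (3.7) and (3.8), $\delta_n=o(\eta^{p+2})$, and $\delta_n=O(\eta^{p+3})$ under Assumption 2.

*The fluctuation.* The same bounds give $|Fe|\le C(t^{p+1}+t^{p+2})$. Fix $s_0>0$ such that $F\ge1/2$ when $t\le s_0$. Then $Fe^2\le Ct^2$ for $t\le s_0$, and $|Fe|\le Ct^{p+2}$ for $t>s_0$.

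Split the summands of $D_n$ according to these two regions, and center each part. The first part has mean square at most

$$
\nu^{-1}\int_{t\le s_0}|w|^2Fe^2\le C\nu^{-1}\int|w|^2t^2\le C\eta^2\nu^{-1},
$$

because $K$ is bounded. The second has mean absolute value at most $C\tau_n$, where $\tau_n=\int_{t>s_0}|w|t^{p+2}$. Thus

$$
D_n=\delta_n+O_p(\eta\nu^{-1/2})+O_p(\tau_n).\tag{3.9}
$$

Finally, $\tau_n$ is the left side of (3.8) with $\omega(s)=1\{s>s_0\}\le s/s_0$. ∎

**Theorem 1.** *Let Assumption 1 hold.*

1. *We have $\hat\beta-\beta-\mathbf{Bias}=N^{-1/2}\xi_n+o_p(\eta^{p+2})$, where $\xi_n\xrightarrow{d}\mathcal N(0,\Sigma)$. Under Assumption 2 the remainder is $O_p(\eta^{p+3})$. Consequently,*
$$
\sqrt N\,(\hat\beta-\beta-\mathbf{Bias})\xrightarrow{d}\mathcal N(0,\Sigma)\tag{3.10}
$$
*if either $N\eta^{2p+4}=O(1)$, or Assumption 2 holds and $N\eta^{2p+6}\to0$.*

2. *Let $|k|\le p$. Then $\mathbf{Bias}_k=(b_1)_k$ if $p-|k|$ is odd, and $\mathbf{Bias}_k=(b_2)_k$ if $p-|k|$ is even. Whenever (3.10) holds,*
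$$
\sqrt N\,h^k\Big(\widehat{D^km}(x)-D^km(x)-\frac{k!}{h^k}\mathbf{Bias}_k\Big)\xrightarrow{d}\mathcal N\big(0,(k!)^2\Sigma_{kk}\big).\tag{3.11}
$$

*Proof.* 1. By Lemma 1, $S_n$ is invertible with probability tending to one, and $S_n^{-1}\xrightarrow{p}\mathcal M^{-1}$. Multiply (3.2) by $S_n^{-1}$ and insert Lemma 2. This gives the expansion with $\xi_n=f(x)^{-1/2}S_n^{-1}\{Z_n+O_p(\eta)\}$, whose limit follows from Slutsky's theorem.

2. Since $K$ is even, substituting $u\mapsto-u$ in the equations $\int w(g-r^\top\pi g)=0$ shows that $\{\pi g(-\,\cdot)\}_k=(-1)^{|k|}(\pi g)_k$. So if $g$ is even or odd, $r^\top\pi g$ contains only monomials of that parity. Now $T_{p+1}$, and hence $A_1$, has the parity of $p+1$, while $T_{p+2}+\ell A_1$ has the parity of $p$. By (3.5), $(b_1)_k=0$ when $p-|k|$ is even, and $(b_2)_k=0$ when $p-|k|$ is odd. Equation (3.11) is coordinate $k$ of (3.10), multiplied by $k!$. ∎

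### 3.3. Comparison with the Original Statement

GLY assert (3.10) under (a)–(d), $N\eta^{2p+6}\to0$ and $N\min_lh_l^{2p}\to\infty$. Theorem 1 differs in four respects.

1. The condition $N\min_lh_l^{2p}\to\infty$ is not needed.

2. Condition (e) is added. The gradient of $f$ already appears in (3.1). Some continuity of $\sigma$ is needed, since changing $\sigma$ at the single point $x$ changes $\Sigma$ but not the law of the data. Example 4 shows that kernels of unbounded support require a global restriction.

3. Assumption 2 is added when $N\eta^{2p+4}$ is unbounded. Examples 1–3 show that none of its three requirements can be omitted. Both optimal orders in GLY, $h_l\asymp n^{-1/(d+2p+2)}$ and $h_l\asymp n^{-1/(d+2p+4)}$, are covered without it.

4. The factor $(k!)^2$ in (3.11) is missing from their Eq. (3.35).

For kernels with $2p+3$ moments, the proof also determines exactly when the printed conclusion survives without the Lipschitz conditions.

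**Corollary 1.** *Let Assumption 1 hold, with $\int|v|^{2p+3}\kappa(v)\,dv<\infty$ and $N\eta^{2p+6}\to0$. Then (3.10) holds if and only if $\sqrt N\delta_n\to0$.*

*Proof.* Here $\tau_n=O(\eta^{p+3})$, so (3.2) and (3.9) give

$$
S_n\sqrt\nu\,(\hat\beta-\beta-\mathbf{Bias})=Z_n+\sqrt\nu\,\delta_n+o_p(1).
$$

Sufficiency follows from Lemma 1. Conversely, under (3.10) the left side has the same limit law as $Z_n$. By tightness, the nonrandom sequence $\sqrt\nu\,\delta_n$ is bounded. Translation by any of its limit points preserves that normal law, so every limit point is zero. ∎

## 4. SPECIAL CASES

### 4.1. The Local Linear Estimator at an Interior Point

Let $p=1$, $\mu_j=\int v^j\kappa(v)\,dv$ and $\gamma_l=h_lf_l(x)/f(x)$. Write $\beta_{jl}$ and $\beta_{jll}$ for the coefficients of $u_ju_l$ in $T_2$ and of $u_ju_l^2$ in $T_3$. The regressors $1,u_1,\dots,u_d$ are orthogonal, so (3.5) gives $\mathbf{Bias}_0=\mu_2\sum_l\beta_{ll}$ and $A_1=T_2-\mathbf{Bias}_0$. For the $j$th slope,

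$$
\mathbf{Bias}_j=\frac1{\mu_2}\int u_j(T_3+\ell A_1)K
=\frac{\mu_4}{\mu_2}\beta_{jjj}+\frac{\mu_4-\mu_2^2}{\mu_2}\gamma_j\beta_{jj}+\mu_2\sum_{l\ne j}(\beta_{jll}+\gamma_l\beta_{jl}).
$$

These are the formulas in Theorem 2 of GLY.

### 4.2. Estimators of Any Order at a Boundary Point

Let $X_i$ take values in $\mathcal X=\mathbb R_+^{d_1}\times\mathbb R^{d-d_1}$, and let $\kappa$ have bounded support. Take $x=x_0+Hc$, where the first $d_1$ coordinates of $x_0$ vanish and $c$ is fixed with nonnegative coordinates. Retain (a), (c) and (d). Suppose that on $\mathcal X$, near $x_0$, the functions $m$, $f$ and $\sigma$ are restrictions of functions of class $C^{p+2}$, $C^1$ and $C^0$, with $f(x_0)>0$.

Replacing $K$ by $K_c(u)=K(u)1\{u_l\ge-c_l\text{ for all }l\le d_1\}$ does not change the estimator, and $K_c(u)>0$ implies $x+Hu\in\mathcal X$. The proof of part 1 did not use the symmetry or the normalization of $K$. The Taylor bounds defining $\omega$ are uniform over base points near $x_0$.

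Hence part 1 of Theorem 1 holds with the moments of $K_c$, and with $\Sigma$ evaluated at $x_0$. In Assumption 2, the derivatives must now be Lipschitz on a neighborhood of $x_0$. The odd–even statement in part 2 does not carry over, because $K_c$ need not be even.

## 5. CONCLUDING REMARKS

The two bias terms of GLY are the coefficients of two successive regressions on the monomials of degree at most $p$. Once they are subtracted in the normal equations, the limit theorem follows from Taylor's theorem and dominated convergence.

The argument also covers nondiagonal bandwidth matrices, which GLY leave aside. For nonsingular $H$, let $\eta$ be its operator norm and $N=n|\det H|$. Let $\beta_k$ be the Taylor coefficients of $u\mapsto m(x+Hu)$, and define the bias by (3.5). Part 1 of Theorem 1 then holds under the same assumptions, with the same proof. Independence was used in both lemmas, and we make no claim for dependent data.

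## 6. APPENDIX: COUNTEREXAMPLES TO THE PRINTED STATEMENT

Throughout, $d=1$, $x=0$, $\sigma\equiv1$, $\varepsilon_i=\pm1$ with equal probabilities, and $h=n^{-1/(2p+6)}$. Then

$$
Nh^{2p}\to\infty,\qquad Nh^{2p+6}\to0,\qquad \sqrt N\,h^{p+5/2}=1 .
$$

Each example satisfies all the printed hypotheses of GLY's Theorem 1, and Examples 1–3 also satisfy (e). Guerre and Sabbah (2012) use a fractional power similarly, to show that a bias rate is sharp. Skorski (2019) discusses the role of kernel tails in density estimation.

**Example 1 (smoothness of $m$).** Let $p$ be arbitrary, let $f$ and $\kappa$ be uniform on $[-1,1]$, and let $m(z)=\max(z,0)^{p+5/2}$. Then $\beta=\mathbf{Bias}=0$, and the first coordinate of $\delta_n$ is $h^{p+5/2}/(2p+7)$. By Corollary 1, (3.10) fails.

**Example 2 (smoothness of $f$).** Let $p=0$ and $m(z)=z$, with $\kappa$ as above. Let $f(z)=\frac12+\frac14z|z|^{1/2}$ on $[-1,1]$. Then $f'(0)=0$, $\beta=\mathbf{Bias}=0$ and $\delta_n=h^{5/2}/7$. By Corollary 1, (3.10) fails.

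**Example 3 (the extra moment).** Let $p=0$, let $f$ be uniform on $[-1,1]$, and let $\kappa(v)=\frac54(1+|v|)^{-7/2}$. Take $m\ge0$ smooth, nonzero and supported in $[1/2,1]$. Then $\beta=\mathbf{Bias}=0$ and

$$
\sqrt N\delta_n=\frac54\int_{1/2}^1(h+z)^{-7/2}m(z)\,dz,
$$

which has a positive limit. Also $\nu\operatorname{var}(D_n)\le\int\kappa^2(u)m^2(hu)\,du\to0$. By (3.2) and Lemma 1, the left side of (3.10) has a normal limit with positive mean.

**Example 4 (growth).** Let $p=0$, let $f$ and $\kappa$ be standard normal, and let $m(z)=\exp(\exp z^4)$. Assumption 2 holds. Every $Y_i$ is positive, so with $L=\max_i|X_i|$,

$$
\hat\beta\ge n^{-1}\exp\{-L^2/(2h^2)\}\,\{\exp(\exp L^4)-1\}.
$$

With probability tending to one, $\log n\le L^2\le3\log n$. On that event $\exp L^4\ge n^{\log n}$ and $L^2/h^2\le3n^{1/3}\log n$. Hence $\hat\beta\to\infty$ in probability, and (3.10) fails.
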